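# Weighted Centering and the Volume of a Polytope: A Deterministic $(1+\varepsilon)^n$ Estimate in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The ellipsoids at a weighted center of a polytope determine its volume only up to a large exponential factor. We show that a larger centering problem, whose weights are its own dual variables, does much better. Let $m$ rational inequalities define a full-dimensional polytope in $R^n$, and fix $\varepsilon>0$. We give a deterministic algorithm that estimates the volume to within a factor $(1+\varepsilon)^n$. Its running time is polynomial when $m=O(n)$, and quasi-polynomial in general.

For every $m$, the factor $(1+\varepsilon)^m$ is reached in polynomial time. The same guarantees hold for linear images of the polytope, with $n$ and $m$ still referring to the original system. The algorithm normalizes the system and then solves one convex program.

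## I. Introduction

This paper asks how accurately the size of a polyhedral system $X=\{x\in R^n \mid Ax\le b\}$ can be found by centering. Freund [15] studies the w-center of $X$, which maximizes a weighted sum of the logarithms of the slacks. He constructs inner and outer ellipsoids at this point with ratio $(1-\bar w)/\bar w$, where $\bar w$ is the smallest weight. He also proposes that the weights should express how likely each constraint is to matter.

His ellipsoids bracket the volume of $X$ within a factor that is at best $(m-1)^n$, and unequal weights only make this bound worse. We show that weights reflecting the importance of the constraints lead to a far sharper estimate when they are used in a different centering problem.

Throughout, $X$ is bounded and has nonempty interior, and $A$ is an $m\times n$ matrix with no zero row. For $1\le d\le n$, let $X_d$ be the projection of $X$ onto the first $d$ coordinates, so that $X_n=X$.

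**Theorem 1.1.** There are an absolute constant $C$ and a deterministic algorithm with the following property. The input consists of rational data $(A,b)$, integers $d\le n\le N\le m$, and a rational $\varepsilon\in(0,1/2]$, of total bit length $L$. The output is a number $\nu$ with

$$|\nu-\ln \operatorname{vol} X_d|\le \varepsilon N .$$

The number of bit operations is at most

$$L^C\,(2n)^{(\varepsilon^{-1}\ln(3m/N))^C}.$$

With $d=n=N$, the theorem approximates $(\operatorname{vol}X)^{1/n}$ to any fixed relative accuracy. The time is quasi-polynomial, and it is polynomial if $m=O(n)$. With $N=m$ and fixed $\varepsilon$, the time is always polynomial.

### Earlier Volume Estimates

Exact computation of the volume is #P-hard (Dyer and Frieze [12]). Dyer, Frieze and Kannan [13] approximate it to within $1+\varepsilon$ in randomized polynomial time.

Much less is known for deterministic algorithms. If a convex body is given only by an oracle, then a factor $(1+\varepsilon)^n$ with small $\varepsilon$ requires exponentially many queries; see Elekes [14] and Bárány and Füredi [5]. Dadush and Vempala [11] and Dadush [10] attain this factor in exponential time.

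For an explicit system of inequalities, two general polynomial-time estimates are available.

* A nearly largest inscribed ellipsoid, combined with the volume inequalities of Ball [3] and of Ball and Pajor [4], gives a factor $(C\ln(3m/n))^{n/2}$.
* Barvinok and Rudelson [6], in the work closest to ours, obtain a factor $C^{m-n}$ from a formula evaluated at the analytic center.

To our knowledge, no earlier deterministic algorithm reaches $(1+\varepsilon)^n$ for arbitrarily small $\varepsilon$ in subexponential time, even when $m=2n$.

### A Weighted Soft Barrier

Sections II and III replace each constraint by a smooth convex penalty with a weight $w_i$. For every choice of weights, the resulting Gaussian integral captures the volume up to the allowed error. It may, however, also count a large region outside $X$. We prevent this by giving more weight to the constraints whose relaxation increases the volume fastest. These weights need not be known in advance, because the algorithm optimizes over all weights.

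### A Centering Problem with Many Scenarios

Section IV turns the integral into a multistage convex program with Gaussian disturbances. The number of stages depends only on $\varepsilon$ and $m/N$. This is a discrete form of the variational formula of Boué and Dupuis [7].

Section V replaces each Gaussian vector by a short list of sign vectors with the same first two moments and bounded higher moments. Moment matching is a familiar way to build scenario trees [17]. Replacing one small increment at a time is Lindeberg's method, which Kane [18] uses with limited independence. Pseudorandom generators for polytopes [8], [22] approximate probabilities with additive error, and Meka [21] approximates Gaussian suprema deterministically.

Our probabilities are exponentially small, so an additive estimate is of no use. We apply the replacement to optimal values instead. The key step is a pair of primal and dual inequalities that is preserved by dynamic programming. Section VI states the algorithm and some consequences.

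### Notation

We write $x=(x',x'')$ with $x'\in R^d$. The part $x''$ is absent when $d=n$. The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $g$ is a standard Gaussian vector of the appropriate dimension. A *weight vector* is a vector $w\ge0$ in $R^m$ with $\sum w_i=1$.

Differential entropy, relative entropy and mutual information are written $\operatorname{Ent}(\xi)$, $D(\xi\,\|\,\eta)$ and $I(\xi;\eta)$. We use their elementary properties [9] and the following three facts.

**(F1)** (Gibbs principle.) If $U\ge0$ is measurable, then

$$-\ln E\exp(-U(\eta))=\min_\xi\,\{EU(\xi)+D(\xi\,\|\,\eta)\}.$$

For $\eta=c'+g$ in $R^d$, we have $D(\xi\,\|\,\eta)=\frac d2\ln2\pi+\frac12E|\xi-c'|^2-\operatorname{Ent}(\xi)$.

**(F2)** (Talagrand [25].) If $\eta=x+\sqrt t\,g$, then any random vector $\xi$ can be coupled with $\eta$ so that $E|\xi-\eta|^2\le2t\,D(\xi\,\|\,\eta)$.

**(F3)** (Kannan, Lovász and Simonovits [19].) If the uniform distribution on a convex body has mean $\mu$ and covariance $\Sigma$, then the body contains $\mu+\Sigma^{1/2}B$.

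## II. A Normal Form for a Polyhedral System

Set

$$\delta=\frac1{\lceil12/\varepsilon\rceil},\qquad q=\frac1\delta\Big\lceil\log_2\frac m{\delta N}\Big\rceil,\qquad K=\frac q{\delta^3},\qquad \alpha=\frac{\delta N}{mK^2}. \tag{2.1}$$

Then $q$ and $K$ are integers, and

$$\delta\le\tfrac1{24},\qquad q\ge24,\qquad m\exp(-\delta q)\le\delta N,\qquad -\ln(1-\delta)\le\tfrac32\delta . \tag{2.2}$$

We say that $X$ is in *normal form* if $\delta^3B\subset X$ and every ellipsoid in $X$ has volume at most $\exp(\delta)\operatorname{vol}(\delta^3B)$. After scaling the rows, we then have

$$X=\{x\mid a_i^Tx\le1,\ i=1,\dots,m\},\qquad |a_i|\le\delta^{-3}.$$

The first step of the algorithm produces this form, and we assume it through Section V. The property we need is that a point of $X$, observed with a little noise, reveals little information.

**Theorem 2.1.** Let $\xi$ be any random point of $X$, independent of $g$. Then

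$$I\big(\xi;\ \xi+\delta(1-\delta)g\big)\le4\delta n .$$

We first treat the uniform distribution.

**Proposition 2.1.** If $Z$ is uniform on $X$ and independent of $g$, then $I(Z;Z+\delta^2g)\le2\delta n$.

**Proof.** Let $Z$ have mean $\mu$ and covariance $\Sigma$. By (F3) and convexity, $X$ contains the point

$$\frac{\delta^3u+\delta(\mu+\Sigma^{1/2}u)}{1+\delta}$$

for every $u\in B$. These points form an ellipsoid, so the normal form gives

$$\det(I_n+\delta^{-2}\Sigma^{1/2})\le\exp(\delta)(1+\delta)^n\le\exp(2\delta n).$$

A Gaussian has the largest entropy for a given covariance. Hence

$$I(Z;Z+\delta^2g)\le\tfrac12\ln\det(I_n+\delta^{-4}\Sigma)\le\ln\det(I_n+\delta^{-2}\Sigma^{1/2})\le 2\delta n.\qquad∎$$

**Proof of Theorem 2.1.** Take $Z$ uniform on $X$ and independent of $(\xi,g)$. Put $Z_1=Z-\delta^2g$ and $Z_2=(1-\delta)Z+\delta\xi$. Then

$$\xi+\delta(1-\delta)g=\big(Z_2-(1-\delta)Z_1\big)/\delta ,$$

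so it suffices to bound $I(\xi;Z_1,Z_2)$. The vector $Z_1$ is independent of $\xi$, and $Z_2$ lies in $X$. Therefore

$$\begin{aligned}
I(\xi;Z_1,Z_2)&=\operatorname{Ent}(Z_2\mid Z_1)-\operatorname{Ent}(Z_2\mid Z_1,\xi)\\
&\le\ln\operatorname{vol}X-\operatorname{Ent}(Z\mid Z_1)-n\ln(1-\delta)\\
&=I(Z;Z_1)-n\ln(1-\delta).
\end{aligned}$$

Proposition 2.1 and (2.2) finish the proof. ∎

**Remark 2.1.** A w-center gives a similar normalization. Suppose the origin is the w-center, so that $\sum w_ia_i=0$. Choose coordinates with $\sum w_ia_ia_i^T=\bar w\delta^{-6}I_n$. Then $|a_i|\le\delta^{-3}$, and (F3) gives

$$\bar w\delta^{-6}\operatorname{tr}\Sigma^{1/2}=\sum_i w_i\,a_i^T\Sigma^{1/2}a_i\le\delta^{-3}\sum_i w_i(1-a_i^T\mu)=\delta^{-3}.$$

Thus Proposition 2.1 holds with the bound $\delta/\bar w$. With equal weights this bound is $\delta m$, which is sufficient when $N=m$. The largest inscribed ellipsoid lets us take $N$ as small as $n$.

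## III. The Weighted Soft Barrier

Let $z_i(x)=q(a_i^Tx-1)$. The gradient of $z_i$ has norm at most $K$. Define

$$\phi(z)=\ln(1+\exp z),\qquad \psi(z,y)=\phi(z)+\alpha\big(1+\tfrac12(z-y)^2\big).$$

We have $\max(z,0)\le\phi(z)\le\exp z$ and $|\phi'''|\le\phi''\le\min(\phi,\frac14)$. Consequently, with derivatives taken in $z$,

$$\alpha\le\psi''\le1,\qquad|\psi'''|\le\psi''\le\psi . \tag{3.1}$$

For a weight vector $w$ and vectors $y\in R^m$ and $c\in R^n$, let

$$V(x)=2m\sum_{i=1}^m w_i\,\psi(z_i(x),y_i),\qquad 
\bar V(x')=\min_{x''}\Big\{V(x',x'')+\tfrac12|x''-c''|^2\Big\}.$$

We call $V$ the *weighted soft barrier*. Both functions are nonnegative and convex, and they grow at most quadratically. Finally, put

$$F(w)=\inf_{c,\,y}\ \big\{-\ln E\exp(-\bar V(c'+g))\big\},\qquad \Theta=\tfrac d2\ln2\pi-\ln\operatorname{vol}X_d .$$

**Theorem 3.1.** The number $F^*=\sup_wF(w)$ satisfies

$$|F^*-\Theta|\le9\delta N\qquad\text{and}\qquad 0\le F^*\le N(1+\ln K).$$

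The theorem is an immediate consequence of the next three propositions.

**Proposition 3.1.** For every weight vector $w$, $F(w)\le\Theta+9\delta N$.

**Proof.** Let $\xi'$ be uniform on $(1-\delta)X_d$. Let $\xi$ be the point of least norm in $(1-\delta)X$ that projects to $\xi'$. Choose the parameters at random:

$$c=\xi+\delta(1-\delta)g,\qquad y_i=z_i(c).$$

For each value of $c$, apply (F1) with the conditional law of $\xi'$. Use $\bar V(\xi')\le V(\xi)+\frac12|\xi''-c''|^2$, and average over $c$. This gives

$$F(w)\le EV(\xi)+\tfrac12E|\xi-c|^2+\tfrac d2\ln2\pi-\operatorname{Ent}(\xi'\mid c).$$

We have $z_i(\xi)\le-\delta q$ and $E(z_i(\xi)-y_i)^2\le\delta^2K^2$. So

$$EV(\xi)\le2m\exp(-\delta q)+m\alpha(2+\delta^2K^2)\le3\delta N .$$

Next, $\frac12E|\xi-c|^2\le\frac12\delta N$. Finally, Theorem 2.1 gives

$$\operatorname{Ent}(\xi'\mid c)\ge\operatorname{Ent}(\xi')-I(\xi;c)\ge\ln\operatorname{vol}X_d-\tfrac32\delta N-4\delta N .$$

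Adding these bounds proves the claim. ∎

**Proposition 3.2.** For some weight vector $w$, $F(w)\ge\Theta-3\delta N$.

**Proof.** For $v\in R^m$ with all $v_i>-1$, let $X_d(v)$ be the projection of $\{x\mid a_i^Tx\le1+v_i\text{ for all }i\}$. Put $f(v)=\ln\operatorname{vol}X_d(v)$. This function is finite and nondecreasing, and it is concave by the Brunn–Minkowski inequality.

Let $\lambda$ be a supergradient of $f$ at $0$. Then $\lambda\ge0$. Since $f(t,\dots,t)=f(0)+d\ln(1+t)$, we also have $\sum\lambda_i=d$. Choose

$$w_i=\frac12\Big(\frac1m+\frac{\lambda_i}d\Big), \tag{3.2}$$

so that $2mw_i\ge1+\lambda_i$.

For $x\in R^n$, let $j_i=\lfloor\max(a_i^Tx-1,0)/\delta\rfloor$. Then $x'\in X_d(\delta(j+\mathbf 1))$, where $\mathbf 1$ is the vector of ones, and

$$V(x)\ge\delta q\sum_i(1+\lambda_i)j_i .$$

Apply this to the point $x$ that attains the minimum in $\bar V(x')$, and sum over all nonnegative integer vectors $j$. For all $c$ and $y$, we obtain

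$$\begin{aligned}
\int_{R^d}\exp(-\bar V)&\le\sum_j\exp\Big(f(\delta(j+\mathbf 1))-\delta q\sum_i(1+\lambda_i)j_i\Big)\\
&\le\exp(f(0)+\delta d)\sum_j\exp\Big(-\delta q\sum_ij_i\Big)\\
&=\exp(f(0)+\delta d)\,\big(1-\exp(-\delta q)\big)^{-m}\\
&\le\exp(f(0)+3\delta N).
\end{aligned}$$

The second line uses $f(v)\le f(0)+\lambda^Tv$ and $q\ge1$. The last line uses (2.2). The claim follows because the density of $c'+g$ is at most $(2\pi)^{-d/2}$. ∎

**Proposition 3.3.** For every weight vector $w$, $0\le F(w)\le N(1+\ln K)$.

**Proof.** The lower bound holds because $\bar V\ge0$. For the upper bound, take $c=0$, $y_i=-q$ and $\xi=(g/K,0)$ in (F1). The relative entropy of $\xi'$ is at most $d\ln K$. Each $z_i(\xi)$ is Gaussian with mean $-q$ and variance at most $1$. Hence

$$E\bar V(\xi')\le EV(\xi)\le2m\big(\exp(\tfrac12-q)+\tfrac32\alpha\big)\le N.\qquad∎$$

**Remark 3.1.** Suppose that $d=n$ and that no two constraints coincide. Follow the ray from the origin through a uniformly random point of $X$. Then $\lambda_i/n$ is the probability that constraint $i$ stops the ray. Thus (3.2) averages equal weights with the probabilities that the constraints become active, in the spirit of the proposal in [15].

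## IV. From Integration to Optimization

For a nonnegative function $U$ on $R^d$ and $t>0$, define

$$\begin{aligned}
G_tU(x)&=E\,U(x+\sqrt t\,g),\\
M_tU(x)&=\inf_u\big\{U(x+u)+|u|^2/2t\big\},\\
S_tU(x)&=-\ln E\exp(-U(x+\sqrt t\,g)).
\end{aligned}$$

All three operators are monotone, and $S_sS_t=S_{s+t}$ and $M_sM_t=M_{s+t}$. The operators $G_t$ and $M_t$ preserve the class of nonnegative convex functions of at most quadratic growth. On this class,

$$U\le G_tU,\qquad \inf M_tU=\inf U,\qquad M_t(\theta U)\le\theta M_tU\quad(\theta\ge1). \tag{4.1}$$

In particular, an inequality $U\le\theta W$ with $\theta\ge1$ is preserved when $G_t$ or $M_t$ is applied to both $U$ and $W$.

Set

$$\tau=K^{-4},\qquad\sigma=K^{-11},\qquad h=\sigma^2,\qquad T=K^{22}-K^{18},$$

so that $Th+\tau=1$. Fix $w$, $y$ and $c''$, and define

$$W_t=(M_hG_h)^tM_\tau\bar V,\qquad t=0,\dots,T .$$

**Theorem 4.1.** $\ \exp(-K^{-2})\inf W_T\le\inf S_1\bar V\le\exp(K^{-2})\inf W_T$.

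The proof rests on the following comparison. The logarithm of the integral lies between the value of a decision made after seeing the disturbance and the value of a decision made before seeing it.

**Proposition 4.1.** If $U$ is nonnegative and convex and grows at most quadratically, then

$$G_tM_tU\le S_tU\le M_tG_tU .$$

**Proof.** Let $\eta=x+\sqrt t\,g$. For the upper bound, use $\xi=\eta+u$ in (F1). Its relative entropy is $|u|^2/2t$.

For the lower bound, take the minimizer $\xi$ in (F1) and couple it with $\eta$ as in (F2). Then

$$S_tU(x)\ge E\big[U(\xi)+|\xi-\eta|^2/2t\big]\ge E\,M_tU(\eta).\qquad∎$$

**Proof of Theorem 4.1.** By (3.1), for a scalar Gaussian $g$,

$$\frac d{dt}E\,\psi(z+\sqrt t\,g,y)\le\tfrac12E\,\psi(z+\sqrt t\,g,y).$$

Integrate this inequality for each term of $V$, holding $x''$ at the minimizer for $\bar V(x')$. We get $G_\tau\bar V\le\exp(K^2\tau/2)\bar V$. Proposition 4.1 now gives

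$$S_1\bar V=S_h^{\,T}S_\tau\bar V\le(M_hG_h)^TM_\tau G_\tau\bar V\le\exp(K^{-2})W_T .$$

In the other direction, $S_\tau\bar V\ge G_\tau M_\tau\bar V\ge M_\tau\bar V$. Also $M_{\tau+h}\bar V\ge\frac\tau{\tau+h}M_\tau\bar V$, because $\bar V\ge0$. Hence

$$S_1\bar V\ge(G_hM_h)^TM_\tau\bar V\ge\frac\tau{\tau+h}\,(G_hM_h)^{T-1}G_hM_\tau\bar V .$$

Applying $M_h$ to $(G_hM_h)^{T-1}G_hM_\tau\bar V$ produces $W_T$ and does not change the infimum. Finally, $\tau/(\tau+h)\ge\exp(-K^{-2})$. ∎

## V. A Finite Set of Scenarios

Let $k=2q$. Let $\mathcal Y$ be a list of at most $(2d)^k$ vectors in $\{-1,1\}^d$ with the following property: for a uniformly chosen member $Y$, any $k$ or fewer coordinates are independent and unbiased.

The standard construction (see [1]) uses a field of characteristic two with between $d$ and $2d$ elements. It evaluates every polynomial of degree less than $k$ at $d$ distinct points, and keeps one bit of each value.

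Define

$$\mathcal AU(x)=E\,U(x+\sigma Y),\qquad U_t=(M_h\mathcal A)^tM_\tau\bar V .$$

**Theorem 5.1.** At every point of $R^d$,

$$\exp(-8K^{-2})\,U_T\le W_T\le\exp(8K^{-2})\,U_T .$$

To prove the theorem, we show that every $U_t$ is close to a quadratic in most directions. Put

$$\rho(s)=|s|^3+\alpha^{-1}s^k .$$

Let $U$ be nonnegative and convex, with at most quadratic growth. We call $U$ *$\kappa$-regular* if at each point $x$ there are a vector $p$, a symmetric positive semidefinite matrix $H$, and a finite sum

$$R(\zeta)=\sum_j\mu_j\,\rho(l_j^T\zeta),\qquad\mu_j\ge0,\quad\sum_j\mu_j\le U(x),\quad|l_j|\le\kappa ,$$

such that for all $\zeta$ and $\xi$,

$$U(x+\zeta)\le U(x)+p^T\zeta+\tfrac12\zeta^TH\zeta+R(\zeta), \tag{5.1a}$$

$$U(x+\xi)\ge U(x)+(p+H\zeta)^T\xi-\tfrac12\zeta^TH\zeta-R(\zeta). \tag{5.1b}$$

Setting $\xi=\zeta$ shows that

$$\big|U(x+\zeta)-U(x)-p^T\zeta-\tfrac12\zeta^TH\zeta\big|\le R(\zeta). \tag{5.2}$$

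In particular, $U$ is differentiable and $p=\nabla U(x)$. Condition (5.1b) says more than the lower half of (5.2). For each $\zeta$ it provides a global affine minorant of $U$, and this is what allows it to survive minimization.

**Proposition 5.1.** The function $V$ is $K$-regular.

**Proof.** Fix scalars $z$ and $y$. Let $\mu=\psi''(z,y)$ and

$$\Delta(t)=\psi(z+t,y)-\psi(z,y)-\psi'(z,y)t .$$

We claim that for every $s$,

$$\Delta(s)\le\tfrac12\mu s^2+\mu\rho(s),\qquad \sup_t\{\mu st-\Delta(t)\}\le\tfrac12\mu s^2+\mu\rho(s). \tag{5.3}$$

As in Bach [2], the inequality $|\psi'''|\le\psi''$ implies $\mu\exp(-|t|)\le\Delta''(t)\le\mu\exp|t|$. Integrating twice gives

$$\mu\big(\exp(-|t|)-1+|t|\big)\le\Delta(t)\le\mu\big(\exp|t|-1-|t|\big).$$

Suppose $|s|\le1$. The upper bound gives $\Delta(s)\le\frac12\mu s^2+\mu|s|^3$. By the lower bound, the supremum in (5.3) is at most

$$\mu\big((1-|s|)\ln(1-|s|)+|s|\big)=\mu\sum_{j\ge2}\frac{|s|^j}{j(j-1)}\le\tfrac12\mu s^2+\mu|s|^3 .$$

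Now suppose $|s|>1$. By (3.1), $\frac12\alpha t^2\le\Delta(t)\le\frac12t^2$. The two left sides in (5.3) are therefore at most $s^2/2$ and $\mu^2s^2/2\alpha$. Both are at most $\mu\alpha^{-1}s^k$, because $\alpha\le\mu\le1$. This proves (5.3).

Apply (5.3) to the $i$-th term of $V$ with $l_i=qa_i$, $s=l_i^T\zeta$ and $t=l_i^T\xi$, and sum over $i$. This yields (5.1) with $H=\nabla^2V(x)$ and $\mu_i=2mw_i\psi''(z_i(x),y_i)$. Since $\psi''\le\psi$, we have $\sum\mu_i\le V(x)$. ∎

**Proposition 5.2.** Let $U$ be $\kappa$-regular. Let $\Lambda$ be symmetric positive definite, with ratio $\chi$ between its largest and smallest eigenvalues. Then the function

$$\hat U(x)=\min_v\big\{U(x-v)+\tfrac12v^T\Lambda^{-1}v\big\}$$

is $\kappa\sqrt\chi$-regular.

**Proof.** The function $\hat U$ is convex, and $0\le\hat U\le U$. Fix $x$, and let $x_0=x-v$ at the minimizer. Let $p$, $H$ and $R$ be the data of $U$ at $x_0$. Optimality gives

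$$x=x_0+\Lambda p,\qquad\hat U(x)=U(x_0)+\tfrac12p^T\Lambda p .$$

Put

$$J=(I+\Lambda H)^{-1}=\Lambda^{1/2}\big(I+\Lambda^{1/2}H\Lambda^{1/2}\big)^{-1}\Lambda^{-1/2}.$$

Then $\|J\|\le\sqrt\chi$, and $\hat H=HJ$ is symmetric positive semidefinite. We show that $p$, $\hat H$ and $\zeta\mapsto R(J\zeta)$ are valid data for $\hat U$ at $x$. The vectors $J^Tl_j$ have norm at most $\kappa\sqrt\chi$, and $\sum\mu_j\le U(x_0)\le\hat U(x)$. It remains to check (5.1).

Given $\zeta$, write $\hat\zeta=J\zeta$ and $\hat p=p+H\hat\zeta=p+\hat H\zeta$. Note that $\zeta-\hat\zeta=\Lambda H\hat\zeta$.

For (5.1a), use $v=\Lambda\hat p$ at the point $x+\zeta$. Then $x+\zeta-v=x_0+\hat\zeta$, and so

$$\begin{aligned}
\hat U(x+\zeta)&\le U(x_0)+p^T\hat\zeta+\tfrac12\hat\zeta^TH\hat\zeta+R(\hat\zeta)+\tfrac12\hat p^T\Lambda\hat p\\
&=\hat U(x)+p^T\zeta+\tfrac12\zeta^T\hat H\zeta+R(\hat\zeta).
\end{aligned}$$

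For (5.1b), let $v$ be arbitrary and add the two inequalities

$$U(x+\xi-v)\ge U(x_0)+\hat p^T(\Lambda p+\xi-v)-\tfrac12\hat\zeta^TH\hat\zeta-R(\hat\zeta),$$

$$\tfrac12v^T\Lambda^{-1}v\ge\hat p^Tv-\tfrac12\hat p^T\Lambda\hat p .$$

The terms in $v$ on the right cancel. Moreover,

$$\hat p^T\Lambda p-\tfrac12\hat p^T\Lambda\hat p=\tfrac12p^T\Lambda p-\tfrac12(\zeta-\hat\zeta)^TH\hat\zeta .$$

Therefore $\hat U(x+\xi)\ge\hat U(x)+\hat p^T\xi-\frac12\zeta^T\hat H\zeta-R(\hat\zeta)$. ∎

**Proposition 5.3.** Every $U_t$ is $K^3$-regular.

**Proof.** Apply Proposition 5.2 to $V$ with $\Lambda=\operatorname{diag}(\tau I_d,I_{n-d})$, for which $\chi\le K^4$. Restricting the resulting function to $x''=c''$ gives $U_0$. The restriction preserves regularity, since one may take $\zeta''=\xi''=0$ in (5.1).

The operator $\mathcal A$ preserves regularity: average the data at the finitely many points $x+\sigma Y$. The operator $M_h$ preserves it by Proposition 5.2 with $\Lambda=hI_d$, for which $\chi=1$. ∎

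**Proof of Theorem 5.1.** Even moments of $l^TY$ up to order $k$ equal those obtained with independent signs, and these are at most the Gaussian moments. Thus, for $\eta=Y$ or $\eta=g$,

$$E|l^T\eta|^3\le3|l|^3,\qquad E(l^T\eta)^k\le k^{k/2}|l|^k .$$

Let $|l|\le K^3$, so that $\sigma|l|\le K^{-8}$. By (2.1), $\sqrt k\le K$ and $\alpha^{-1}\le K^2\,2^{\delta q}\le K^{q+2}$. Hence

$$E\rho(\sigma l^T\eta)\le3K^{-24}+K^{q+2}K^{-14q}\le4K^{-24}.$$

The vectors $Y$ and $g$ both have mean zero and covariance $I_d$. So (5.2) and Proposition 5.3 give

$$|\mathcal AU_t-G_hU_t|\le8K^{-24}\,U_t .$$

By convexity, $U_t\le\mathcal AU_t$ and $U_t\le G_hU_t$. With $\theta=1+8K^{-24}$, it follows that

$$\theta^{-1}\mathcal AU_t\le G_hU_t\le\theta\,\mathcal AU_t .$$

Starting from $W_0=U_0$, induction and (4.1) now give $\theta^{-t}U_t\le W_t\le\theta^tU_t$. Since $T\le K^{22}$, we have $\theta^T\le\exp(8K^{-2})$. ∎

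## VI. A Volume Algorithm

A *scenario* is a sequence $\omega=(Y_1,\dots,Y_T)\in\mathcal Y^T$. In this section, $E$ is the average over all scenarios. The variables of the centering problem are:

* vectors $c\in R^n$ and $y\in R^m$;
* for $t=0,\dots,T$, vectors $u_t(\omega)\in R^d$ that depend only on $Y_1,\dots,Y_t$;
* vectors $v(\omega)\in R^{n-d}$.

They assign to each scenario the point

$$x(\omega)=\Big(c'+\sum_{t=0}^Tu_t(\omega)+\sigma\sum_{t=1}^TY_t,\ \ c''+v(\omega)\Big).$$

Consider the convex program

$$P:\quad\text{minimize}\quad E\Big[\sum_{t=0}^{T-1}\frac{|u_t|^2}{2h}+\frac{|u_T|^2}{2\tau}+\frac{|v|^2}2\Big]+2m\max_{i}E\,\psi\big(z_i(x(\omega)),y_i\big),$$

and denote its optimal value by $\Phi$.

**Lemma 6.1.** If $X$ is in normal form, then $|\Phi-\Theta|\le10\delta N$.

**Proof.** Write the maximum over $i$ as a maximum over weight vectors $w$. The resulting function is continuous, linear in $w$, and convex in the other variables. The weight vectors form a compact convex set. By the minimax theorem [23], the maximum and the infimum may be exchanged.

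For fixed $w$, $y$ and $c$, minimize over $v,u_T,\dots,u_0$ in this order. The result is $U_T(c')$. Hence

$$\Phi=\sup_w\ \inf_{y,\,c''}\ \inf U_T,\qquad\text{whereas}\qquad F^*=\sup_w\ \inf_{y,\,c''}\ \inf S_1\bar V .$$

By Theorems 4.1 and 5.1, these two numbers agree to within a factor $\exp(9K^{-2})$. Theorem 3.1 then gives

$$|\Phi-F^*|\le18K^{-2}N(1+\ln K)\le18N/K\le\delta N ,$$

and also $|F^*-\Theta|\le9\delta N$. ∎

We now drop the assumption that the input is in normal form.

**Algorithm 1.**

**Step 0.** Compute the parameters in (2.1), and then $\tau$, $\sigma$, $h$, $T$ and $k$.

**Step 1.** (Center.) Find a rational point $\bar x$ and a rational lower triangular matrix $Q$ with positive diagonal such that $\bar x+QB\subset X$. The volume of this ellipsoid must be at least $\exp(-\delta)$ times that of the largest ellipsoid in $X$.

**Step 2.** (Normalize.) Substitute $x=\bar x+\delta^{-3}Q\tilde x$, and scale each right-hand side to $1$.

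**Step 3.** (Solve the centering problem.) List $\mathcal Y$ and form $P$ for the new system. Compute a number $\hat\Phi$ with $|\hat\Phi-\Phi|\le\delta$.

**Step 4.** (Transform back.) Output, with rounding error at most $\delta$,

$$\nu=\tfrac d2\ln2\pi-\hat\Phi+\sum_{j=1}^d\ln(\delta^{-3}Q_{jj}).$$

**Proof of Theorem 1.1.** After Step 2 the system is in normal form. Since $Q$ is lower triangular, $x'$ depends only on $\tilde x'$. The sum in Step 4 is the logarithm of the Jacobian of this map. By Lemma 6.1, the error in $\nu$ is at most $10\delta N+2\delta\le\varepsilon N$.

Step 1 takes time polynomial in $L$. An inscribed ellipsoid of nearly largest volume can be computed in polynomial time [20], [16]. One then takes a Cholesky factor, shrinks it slightly, and rounds it.

For Step 3, let $s=(2d)^{kT}$, which bounds the number of scenarios. The program has $O(m+nTs)$ variables. Its objective value $\Phi_0$ at the zero vector is bounded by a polynomial in $m$ and $K$.

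Consider any point with objective value at most $\Phi_0$. Every $|u_t(\omega)|^2$ and $|v(\omega)|^2$ is at most $2s\Phi_0$. Every $\psi(z_i(x(\omega)),y_i)$ is at most $s\Phi_0$. Since $\psi(z,y)\ge z$, each $x(\omega)$ lies in the normalized polytope dilated by $1+s\Phi_0$. This bounds $c$, and the quadratic term of $\psi$ then bounds $y$.

A minimizer therefore lies in a known ball whose radius has bit length polynomial in $L$ and $\ln s$. On this ball the objective is convex and can be evaluated in time polynomial in $L$, $s$ and the number of digits required. The ellipsoid method [16] finds its minimum value to within $\delta$ in time polynomial in $L$ and $s$.

Finally, $kT\le2qK^{22}$, which is at most a fixed power of $\varepsilon^{-1}\ln(3m/N)$. ∎

**Corollary 6.1.** Fix $\varepsilon>0$. For rational input, the following can be computed deterministically.

(i) The volume of a full-dimensional polytope in $R^n$ given by $m$ inequalities, to within a factor $(1+\varepsilon)^n$. The time is quasi-polynomial, and it is polynomial if $m=O(n)$.

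(ii) The volume of a full-dimensional polytope given by $m$ inequalities, as the convex hull of $m$ points, or as a sum of $m$ segments, to within a factor $(1+\varepsilon)^m$. The time is polynomial.

(iii) The number of linear extensions of a partial order on $n$ elements, to within a factor $(1+\varepsilon)^n$. The time is quasi-polynomial, and it is polynomial if there are $O(n)$ cover relations.

**Proof.** Apply Theorem 1.1 with a suitably smaller $\varepsilon$. For (i), take $d=n=N$.

For (ii), take $N$ equal to the number of inequalities. A convex hull of $m$ points is an affine image of a simplex with $m$ facets. A sum of $m$ segments is an affine image of a cube with $2m$ facets. In each case, a rational affine change of variables turns the map into a coordinate projection.

For (iii), the count equals $n!$ times the volume of the order polytope [24]. This polytope is defined by $0\le x_j\le1$ and one inequality for each cover relation, so (i) applies. ∎

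**Remark 6.1. Equality constraints.** A bounded system $Ax\le b$, $Mx=f$ is handled by a rational parametrization of its affine hull. The relative volume then changes by the square root of a known Gram determinant, and $n$ becomes the dimension of the affine hull.

**Remark 6.2. Scope of the result.** The exponent in the running time is large, and we have not tried to reduce it. The error remains exponential, so the algorithm does not match the factor $1+\varepsilon$ of randomized methods. When $m-n=o(m)$, the factor in [6] is better than ours for fixed $\varepsilon$. We do not know whether the factor $(1+\varepsilon)^n$ can be reached in polynomial time when $m/n$ is unbounded.
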